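\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\AND}{\mathrm{AND}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pdeg}{pdeg}

\title{A Nearly Tight Scale-Locality Bound for the\\ Real Probabilistic Degree of $\mathrm{AC}^0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the exponent of the real probabilistic degree of constant-depth circuits. For size $s$, fixed depth $h$ and constant error, the construction of Beigel, Reingold and Spielman and of Tarui has degree $O(\log^{2h-1}s)$, whereas degree $O(\log^{h-1}s)$ suffices over $\mathbb F_2$. We prove that the exponent $2h-1$ is optimal. For every fixed $h$ and all large $s$, an explicit read-once formula needs degree
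\[
  \Omega_h\!\left(\frac{\log^{2h-1}s\cdot\log(1/\eps)}{(\log\log(s/\eps))^{h-1}}\right)
\]
at every error $2^{-s^{c_h}}\le\eps\le1/3$, where $c_h>0$ depends only on $h$. The numerator is the known upper bound.

The proof starts from the scale-locality principle of group testing, by which a test is informative only near one value of the number of defectives. We extend the principle to zero sets of real polynomials. A composition theorem then shows that the cost of an unknown scale is paid again at every layer of a circuit.

We also apply the extension to group testing. Suppose a test may ask whether any real polynomial vanishes at the defective set. For $\ell\le n/512$, the total degree needed to find $\ell$ of an unknown number of defectives among $n$ items, non-adaptively and with probability $2/3$, is $\Theta(\ell\log^2(n/\ell))$.
\end{abstract}

\section{Introduction}

A probabilistic polynomial for a Boolean function $f$ is a random polynomial that, at each fixed input, equals $f$ with high probability. Razborov \cite{Razborov} and Smolensky \cite{Smolensky87} used such polynomials over finite fields to prove circuit lower bounds. Over the reals they were introduced by Beigel, Reingold and Spielman \cite{BRS} and Tarui \cite{Tarui}, who showed that $\mathrm{AC}^0$ has probabilistic polynomials of polylogarithmic degree. Real probabilistic polynomials have since been used in lower bounds for circuits with a majority gate \cite{ABFR}, in the proof that polylogarithmic independence fools $\mathrm{AC}^0$ \cite{Braverman}, and in algorithm design \cite{AW}.

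The real construction is a non-adaptive group testing scheme. Call the inputs of an OR gate that equal $1$ defective. Their number is unknown, so one guesses it at every dyadic scale and, for each guess, takes random pools that are likely to contain exactly one defective. This gives degree $O(\log n\cdot\log(1/\eps))$ for $n$ inputs and error $\eps$. In a circuit of size $s$ and fixed depth $h$, every gate below the output needs error about $1/s$, and the total degree at constant error is $O(\log^{2h-1}s)$. Over $\mathbb F_2$ no guessing is needed, and the degree is $O(\log^{h-1}s)$ \cite{KS}.

In group testing, the guessing is known to be unavoidable. Bshouty \cite{Bshouty}, improving on Bshouty and Haddad-Zaknoon \cite{BHZ}, proved that finding $\ell$ of an unknown number of defectives takes $\Theta(\ell\log^2(n/\ell))$ randomized non-adaptive tests. His tool is \emph{scale locality}: the entropies of one test at all the dyadic scales have a bounded sum. Related lower bounds hold for radio broadcast \cite{ABLP}, for finding one element with monotone queries \cite{KRW}, and for support finding in streams \cite{KNPWWY}.

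For polynomials, the work on this question has concentrated on a single gate. Meka, Nguyen and Vu \cite{MNV} and Harsha and Srinivasan \cite{HS} showed that the real probabilistic degree of OR is unbounded, the latter with the bound $(\log n)^{1/2-o(1)}$. Bhandari, Harsha, Molli and Srinivasan \cite{BHMS} gave a nearly tight bound for products of affine forms. One of their motivations was that a better construction might reduce the independence needed to fool $\mathrm{AC}^0$ to $(\log s)^{h+O(1)}$. For depth $h\ge2$, the best earlier lower bound that we know is $\Omega(\log^{h-1}s)$. It follows from Amano's circuits for approximate majority \cite{Amano} and Smolensky's bound \cite{Smolensky93}. It holds over every field, so it does not account for the guessing at all.

We ask whether a circuit pays for the unknown scale once or at every layer, and we prove that it pays at every layer. For fixed $h$ and constant error, the largest real probabilistic degree of a circuit of size $s$ and depth $h$ is
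\[
  (\log s)^{2h-1-o(1)}.
\]
In particular, DNF formulas can need degree $\log^{3-o(1)}s$, and no bound of the form $(\log s)^{h+O(1)}$ holds for all depths. The hard inputs are not uniformly distributed, so this is not a lower bound on the independence needed to fool $\mathrm{AC}^0$.

The same tools extend the theorem of \cite{Bshouty} from group tests to arbitrary polynomial equations, when a test is charged its degree. Such tests need not be monotone. Degree one already includes asking whether a pool has exactly $t$ defectives, and whether two pools have equally many.

\subsection{Our Technique}

Everything rests on a restriction lemma. Let $Q$ be a real polynomial of degree $D$. Choose a uniform point of the cube and free each coordinate with probability $\rho$. The probability that $Q$ is nonzero somewhere on the resulting subcube is at most $e^{6D\rho^{1/3}}$ times the probability that it is nonzero at the point. Thus, if $Q$ usually vanishes at one density, it usually vanishes after \emph{all} modifications of a much sparser random set. This is false over $\mathbb F_2$, as parity shows.

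For one gate, we take a sparse random set and replace $Q$ by the coefficient of a largest monomial inside it. This lowers the degree and, by the restriction lemma, keeps most zeros at the denser scales. Repeating the step shows that different scales use up different parts of the degree. This is scale locality for polynomials.

Lower bounds for single gates do not multiply automatically, and the main step is a composition theorem. Inside a bottom gate with $N$ inputs we plant a cube of dimension
\[
  k\approx\log^2N/\log D
\]
on which the gate has full degree. If the polynomial is correct on the planted cubes, then alternating sums over them remove the bottom layer and divide the degree by $k$. A union bound over the $2^k$ vertices would be far too expensive. We place the directions of the cube at well separated scales, so that by the restriction lemma its vertices cost only as much as about $N^{1/10}$ points. We then hide the gate among $N$ siblings, which reduces this factor to $1+N^{-1/6}$. The last factor is small enough to be paid for all the planted cubes together.

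Several ingredients come from earlier work. The pairing of low and high degrees by parity goes back to Smolensky \cite{Smolensky93}, and the rank bound used with it is known \cite{KeevashSudakov}. When about one coordinate is freed, the restriction lemma is an influence bound, with a weaker exponent, of the kind in the recent solutions of the Gotsman--Linial and polynomial Littlewood--Offord problems \cite{OpenAI,Grebennikov}. We do not claim the idea of bounding influence through the degree filtration. What we need here is a multiplicative bound that allows any number of free coordinates. Its second-moment step resembles the one in \cite{MNSZ}. The operator that divides the degree is standard in block composition \cite{Sherstov}, and the doubling of densities is that of Bollob\'as and Thomason \cite{BT}.

\section{Model and Main Result}

All polynomials are real and multilinear, and we identify them with functions on $\{0,1\}^n$. The zero polynomial has degree $0$, and $\log$ is to base $2$.

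An {\it $\eps$-error probabilistic polynomial} for $f:\{0,1\}^n\to\{0,1\}$ is a random polynomial $P$ such that
\[
  \Pr[P(x)\ne f(x)]\le\eps\qquad\text{for every }x\in\{0,1\}^n.
\]
We write $\pdeg_\eps(f)$ for the least $D$ such that some such $P$ always has degree at most $D$. Negating inputs or the output does not change it.

A circuit has AND and OR gates of unbounded fan-in, and negations are free. Its {\it size} is the number of gates plus the number of inputs. Its {\it depth} is the largest number of gates on a path.

\begin{theorem}[Main theorem]\label{thm:main}
For every $h\ge1$ there is $c_h>0$ with the following property. For all sufficiently large $s$ there is an explicit monotone read-once formula $F$ of depth $h$ and size at most $s$ such that, for all $2^{-s^{c_h}}\le\eps\le1/3$,
\[
  \pdeg_\eps(F)\ge c_h\,\frac{\log^{2h-1}s\cdot\log(1/\eps)}{(\log\log(s/\eps))^{h-1}}.
\]
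\end{theorem}

The following upper bound is known \cite{BRS,Tarui,HS}. We recall its proof in Section~\ref{sec:upper}.

\begin{theorem}[Nearly matching upper bound]\label{thm:upper}
If $F$ has a circuit of size $s$ and depth $h$, and $0<\eps\le1/3$, then
$\pdeg_\eps(F)=O_h(\log^{2h-1}s\cdot\log(1/\eps))$.
\end{theorem}

\begin{corollary}
For fixed $h$, the maximum of $\pdeg_{1/3}$ over circuits of size at most $s$ and depth $h$ is $(\log s)^{2h-1-o(1)}$.
\end{corollary}

The step from one depth to the next holds for every outer function. Let $G_N$ be either $\OR_N\circ\AND_N$ or $\AND_N\circ\OR_N$, on $N^2$ variables. Let $f\circ G_N$ be obtained by replacing the inputs of $f$ with copies of $G_N$ on disjoint variables.

\begin{theorem}[Composition]\label{thm:composition}
There are absolute constants $C_0,N_0$ with the following property. Let $f:\{0,1\}^n\to\{0,1\}$, $0<\eps<1/2$, $D\ge1$ and $N\ge N_0$, where $n$, $D$ and $\log(1/\eps)$ are all at most $N^{1/20}$. If $\pdeg_\eps(f\circ G_N)\le D$, then
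\[
  \pdeg_{(1+1/n)\eps}(f)\le C_0\,D\,\frac{\log(D\log N)}{\log^2N}.
\]
\end{theorem}

For the application to group testing, identify a set with its indicator vector. A {\it polynomial test} is a polynomial $Q$, and its answer on the defective set $I\subseteq[n]$ is $\1[Q(I)\ne0]$. An ordinary group test is a sum of variables. A randomized non-adaptive algorithm chooses all its tests from a random seed. Its {\it total degree} is the maximum, over seeds, of the sum of the degrees of the tests.

\begin{theorem}[Partial detection]\label{thm:detection}
Let $1\le\ell\le n/512$. Consider randomized non-adaptive algorithms with polynomial tests that, for every $I\subseteq[n]$ with $|I|\ge\ell$, output $\ell$ elements of $I$ with probability at least $2/3$. The least total degree of such an algorithm is $\Theta(\ell\log^2(n/\ell))$.
\end{theorem}

\section{Lower Bound}

\subsection{Zeros and Random Subcubes}

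Let $\mu_p$ be the law of a random set that contains each element independently with probability $p$. For a distribution $\nu$ on the cube and a polynomial $Q$, put
\[
  \nu(Q)=\Pr_{x\sim\nu}[Q(x)\ne0],\qquad \pi(Q)=\mu_{1/2}(Q).
\]
We write $Q|_T$ for $Q$ with the variables outside $T$ set to $0$. The subcube through $x$ with free coordinates $R$ is
\[
  C(x,R)=\{x\oplus A:A\subseteq R\}.
\]
We use four standard facts.
\begin{enumerate}[label=(\roman*)]
\item\label{SZ} {\bf Support bound}: If $Q\ne0$, then $\pi(Q)\ge2^{-\deg Q}$.
\item\label{ALT} {\bf Alternating sums}: If $g$ has degree less than $k$ on $\{0,1\}^k$, then $\sum_u(-1)^{|u|}g(u)=0$.
\item\label{NEAR} {\bf Nearby nonzero point}: If $Q$ is nonzero somewhere on $C(x,R)$, then $Q(x\oplus A)\ne0$ for some $A\subseteq R$ with $|A|\le\deg Q$. To see this, take a minimal $A$ and apply \ref{ALT} on $C(x,A)$.
\item\label{GEN} {\bf Union of supports}: Finitely many polynomials have a linear combination that is nonzero exactly where at least one of them is. Indeed, the coefficients only have to avoid finitely many hyperplanes.
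\end{enumerate}

\begin{lemma}[Restriction lemma]\label{lem:restriction}
Let $Q$ have degree at most $D$ on $\{0,1\}^n$, and let $0\le\rho\le1$. If $x$ is uniform and $R\sim\mu_\rho$ is independent of $x$, then
\[
  \Pr[Q\text{ is nonzero somewhere on }C(x,R)]\le e^{6D\rho^{1/3}}\,\pi(Q).
\]
\end{lemma}

\begin{proof}
We may assume that $\rho>0$, that $D$ is an integer, and that $S=\{y:Q(y)\ne0\}$ is nonempty. Let $\chi_A(y)=(-1)^{|A\cap y|}$.

\medskip
\noindent\textbf{Ranks.}
Let $r_k$ be the rank of the matrix $(\chi_A(y))_{|A|\le k,\,y\in S}$, and let $b_k=\Pr[\mathrm{Bin}(n,1/2)\le k]$. Both are $0$ for $k<0$. After multiplication by $2^{-n/2}$, this matrix is a submatrix of an orthogonal matrix. Its singular values are then at most $1$, and their squares sum to $|S|b_k$. Hence $r_k\ge|S|b_k$.

If $|A|\le k$ and $|A'|\le n-D-k-1$, then \ref{ALT} gives
\[
  \sum_{y\in S}(-1)^{|y|}Q(y)\chi_A(y)\chi_{A'}(y)=0.
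\]
The weights $(-1)^{|y|}Q(y)$ are nonzero, so they define a nondegenerate bilinear form on $\mathbb R^S$. Thus $r_k+r_{n-D-k-1}\le|S|$, and
\begin{equation}\label{eq:rank}
  r_k\le|S|(1-b_{n-D-k-1})=|S|\,b_{k+D}.
\end{equation}

\noindent\textbf{An upper bound on a projection.}
Put $\theta=\rho^{1/3}/2$ and $t=(1-\theta)/(1+\theta)$. For each point $x$ define a vector $\psi_x$, indexed by $A\subseteq[n]$, by
\[
  \psi_x(A)=(1+t)^{-n/2}\,t^{|A|/2}\chi_A(x).
\]
Then $\langle\psi_x,\psi_y\rangle=\theta^{|x\oplus y|}$. Let $\Pi$ be the orthogonal projection onto $W=\operatorname{span}\{\psi_y:y\in S\}$.

Consider the principal submatrix of $\Pi$ on the indices $|A|\le k$. Its eigenvalues lie in $[0,1]$. Its columns are restrictions of vectors of $W$ to these indices, so its rank is at most $r_k$. Therefore its trace is at most $r_k$. By orthogonality of the characters and \eqref{eq:rank},
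\begin{align*}
  \E_x\|\Pi\psi_x\|^2
  &=\frac1{(1+t)^n}\sum_At^{|A|}\Pi_{AA}
   =\frac{1-t}{(1+t)^n}\sum_{k\ge0}t^k\sum_{|A|\le k}\Pi_{AA}\\
  &\le\frac{|S|\,t^{-D}}{(1+t)^n}\,(1-t)\sum_{k\ge0}t^kb_k
   =t^{-D}\pi(Q).
\end{align*}
The last step uses $(1-t)\sum_kt^kb_k=((1+t)/2)^n$.

\medskip
\noindent\textbf{A lower bound on the projection.}
Fix $x$. Let $\mathcal E$ be the event that $C(x,R)$ meets $S$, and let $\alpha(x)=\Pr_R[\mathcal E]$. On $\mathcal E$, use \ref{NEAR} to choose $A(R)\subseteq R$ with $|A(R)|\le D$ and $x\oplus A(R)\in S$. Off $\mathcal E$, put $A(R)=\varnothing$. The vector
\[
  v=\E_R\bigl[\1_{\mathcal E}\,\theta^{-|A(R)|}\psi_{x\oplus A(R)}\bigr]
\]
lies in $W$ and satisfies $\langle v,\psi_x\rangle=\alpha(x)$. If $R'$ is an independent copy of $R$, with event $\mathcal E'$, then
\[
  \|v\|^2=\E\bigl[\1_{\mathcal E}\1_{\mathcal E'}\,\theta^{-2|A(R)\cap A(R')|}\bigr]
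  \le\E\bigl[\1_{\mathcal E}\,\theta^{-2|A(R)\cap R'|}\bigr]
  \le\alpha(x)(1+\rho/\theta^2)^D.
\]
Since $\alpha(x)^2\le\|v\|^2\|\Pi\psi_x\|^2$, we get $\alpha(x)\le(1+\rho/\theta^2)^D\|\Pi\psi_x\|^2$.

Now average over $x$. The lemma follows because $\rho/\theta^2=4\rho^{1/3}$ and $1/t\le1+2\rho^{1/3}$.
\end{proof}

\subsection{One Polynomial Vanishes at Only a Few Scales}

For $c>0$, let $T(c)$ be a random set with law $\mu_{1-e^{-c}}$. The union of independent copies of $T(c)$ and $T(c')$ is distributed as $T(c+c')$. For $j\ge1$, let $T_j$ be $T(c)$ with $c$ uniform in $[2^{-j},2^{1-j}]$. The distribution $\nu_j$ at {\it scale $j$} is the law of a uniform subset of $T_j$. It is a mixture of distributions $\mu_p$ with
\[
  2^{-j-2}\le p\le2^{-j},
\]
and $\nu_j(Q)=\E\,\pi(Q|_{T_j})$.

We first describe the step that lowers the degree. Suppose $Q|_R\ne0$. Write $Q=\sum_{A\subseteq R}g_A\prod_{i\in A}x_i$, where the $g_A$ do not involve the variables in $R$. Choose a largest $A$ with $g_A(0)\ne0$, and put $Q_R=g_A$. Then $|A|=\deg Q|_R$, so
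\begin{equation}\label{eq:drop}
  Q_R(0)\ne0,\qquad\deg Q_R\le\deg Q-\deg Q|_R.
\end{equation}
If $Q_R(x)\ne0$, then $Q$ is nonzero somewhere on $C(x,R)$.

For any sets $T,R$, let $\Gamma(T,R)$ be the probability, over a uniform $x\subseteq T$, that $Q$ is nonzero somewhere on $C(x,R)$. Then
\begin{equation}\label{eq:gamma}
  \Gamma(T,R)\ge\pi(Q|_T),\qquad\text{and}\qquad\Gamma(T,R)\ge\pi(Q_R|_T)\quad\text{if }Q|_R\ne0.
\end{equation}
Let $1\le j\le b$ and $c\in[2^{-j},2^{1-j}]$. Take independent sets $T=T(c)$ and $R=T(2^{-b})$, and put $U=T\cup R$. Given $U$, the elements of $U$ lie in $R$ independently, with a common probability at most $2^{-b}/(1-e^{-c})\le2^{j-b+1}$. Also $\Gamma(T,R)=\Gamma(U,R)$. Lemma~\ref{lem:restriction} for $Q|_U$ gives
\begin{equation}\label{eq:step}
  \E[\Gamma(T,R)\mid U]\le\exp\bigl(8\cdot2^{(j-b)/3}\deg Q|_U\bigr)\,\pi(Q|_U).
\end{equation}

Put $\varphi(t)=t+\sqrt t$. This function is increasing, concave and subadditive. The square root is needed only in Section~\ref{sec:detection}.

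\begin{lemma}[Scale locality for one polynomial]\label{lem:locality}
There is an absolute constant $C_1$ such that every polynomial $Q$ with $Q(0)\ne0$ satisfies
\[
  \sum_{j\ge1}\varphi\!\left(\ln\frac1{\nu_j(Q)}\right)\le C_1\deg Q.
\]
\end{lemma}

\begin{proof}
Define
\[
  \lambda(c)=\E\ln\frac1{\pi(Q|_{T(c)})},\qquad
  \delta(c)=\E\deg Q|_{T(c)},\qquad
  \lambda_j(Q)=\E\ln\frac1{\pi(Q|_{T_j})}.
\]
The function $\delta$ is nondecreasing, and $0\le\lambda(c)\le\delta(c)$ by \ref{SZ}. By Jensen's inequality it suffices to prove
$\sum_j\varphi(\lambda_j(Q))\le C_1\deg Q$.
We use induction on the degree. For a constant polynomial every term is zero, so assume $\deg Q\ge1$.

\medskip
\noindent\textbf{Choosing a scale.}
Since $0<\delta(c)\le\min\{\deg Q,nc\}$, some $b\in\mathbb Z$ maximizes $2^{b/6}\delta(2^{-b})$. Put $\beta=2^{-b}$ and $\delta_*=\delta(\beta)$. Then
\begin{equation}\label{eq:growth}
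  \delta(2^{-i})\le2^{(b-i)/6}\delta_*\qquad(i\in\mathbb Z).
\end{equation}
Let $X,X'$ be the degrees of $Q$ on two independent copies of $T(\beta)$. We have
\[
  2^{1/6}\delta_*\ge\delta(2\beta)\ge\E\max\{X,X'\}\ge\E X+\Pr[X=0]\,\E X'\ge\delta_*(2-\delta_*).
\]
Hence $\delta_*\ge1/2$.

\medskip
\noindent\textbf{The loss at each scale.}
For a set $R$ and $j\ge1$, define
\[
  \xi_j(R)=
  \begin{cases}
    \E_{T_j}\ln\bigl(\Gamma(T_j,R)/\pi(Q|_{T_j})\bigr),&j\le b,\\
    \lambda_j(Q),&j>b.
  \end{cases}
\]
By \eqref{eq:gamma}, for every $R$ and $j$,
\begin{equation}\label{eq:loss}
  \xi_j(R)\ge0,\qquad\lambda_j(Q)\le\lambda_j(Q_R)+\xi_j(R).
\end{equation}
Now let $R=T(\beta)$. For $j\le b$, take logarithms in \eqref{eq:step} and use Jensen's inequality. Since $U$ is distributed as $T(c+\beta)$ and $c+\beta\le2^{2-j}$, this gives
\[
  \E\,\xi_j(R)\le2^j\int_{2^{-j}}^{2^{1-j}}\bigl(\lambda(c)-\lambda(c+\beta)\bigr)\,dc+8\cdot2^{(j-b)/3}\delta(2^{2-j}).
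\]
After cancellation, the integral is at most $\int_{2^{-j}}^{2^{-j}+\beta}\lambda(c)\,dc\le\beta\,\delta(2^{2-j})$. Thus $\E\,\xi_j(R)\le9\cdot2^{(j-b)/3}\delta(2^{2-j})$. For $j>b$ we have $\xi_j(R)\le\delta(2^{1-j})$. In both cases \eqref{eq:growth} yields
\[
  \E\,\xi_j(R)\le12\cdot2^{-|j-b|/6}\delta_*.
\]

\noindent\textbf{Paying for the loss.}
By concavity and $\delta_*\ge1/2$, a large enough absolute constant $C_1$ satisfies
\[
  \E\sum_j\varphi(\xi_j(R))\le\sum_{i\in\mathbb Z}\varphi\bigl(12\cdot2^{-|i|/6}\delta_*\bigr)<C_1\delta_*=C_1\,\E\deg Q|_R.
\]
Fix $R$ with $\sum_j\varphi(\xi_j(R))<C_1\deg Q|_R$. The left side is nonnegative, so $\deg Q|_R\ge1$. By \eqref{eq:drop}, the induction hypothesis applies to $Q_R$. Using \eqref{eq:loss} and subadditivity,
\[
  \sum_j\varphi(\lambda_j(Q))\le C_1\deg Q_R+C_1\deg Q|_R\le C_1\deg Q.\qedhere
\]
\end{proof}

This gives the bound that we need for the output gate.

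\begin{corollary}\label{cor:top}
If $n$ is sufficiently large and $2^{-\sqrt n}\le\eps\le2/5$, then $\pdeg_\eps(\OR_n)=\Omega(\log n\cdot\log(1/\eps))$.
\end{corollary}

\begin{proof}
Let $P$ be an $\eps$-error probabilistic polynomial for $\OR_n$, and put $Q=1-P$. For $j\le(\log n)/4$, a sample from $\nu_j$ is empty with probability at most $\exp(-n^{3/4}/4)\le\eps/5$. Hence $\E_P\,\nu_j(Q)\le6\eps/5$. The event $Q(0)\ne0$ has probability at least $3/5$. Conditioned on it, $\E\,\nu_j(Q)\le2\eps\le4/5$, and so
\[
  \E\ln\frac1{\nu_j(Q)}\ge\ln\frac1{2\eps}=\Omega(\log(1/\eps)).
\]
Sum over these $j$ and apply Lemma~\ref{lem:locality}.
\end{proof}

\subsection{Every Further Layer Costs Nearly Two Logarithms}

We now prove Theorem~\ref{thm:composition}. Throughout this subsection, $N$ exceeds a large absolute constant and $1\le D\le N^{1/20}$. Set
\[
  w=\left\lfloor\frac{\log N}{10}\right\rfloor,\qquad K=8wD^3,\qquad
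  m=\left\lfloor\frac{\log N}{2\log K}\right\rfloor,\qquad k=mw.
\]
Then $K\le N^{1/4}$, and therefore
\begin{equation}\label{eq:k}
  k=\Omega\!\left(\frac{\log^2N}{\log(D\log N)}\right).
\end{equation}

Choose disjoint random blocks $B_{j,t}\subseteq[N]$, for $j\in[m]$ and $t\in[w]$, as follows. Each element independently goes to $B_{j,t}$ with probability $K^{-j}$, and to no block with the remaining probability. This is possible because $w\sum_jK^{-j}\le1/4$. For $u\in\{0,1\}^{[m]\times[w]}=\{0,1\}^k$, put
\[
  x(u)=\bigcup_{u_{j,t}=1}B_{j,t}.
\]
These points form the planted cube. Each coordinate of $x(u)$ is either $0$ or one of the variables $u_{j,t}$.

\begin{lemma}[The planted cube]\label{lem:cube}
There is a distribution $\kappa$ on $\{0,1\}^N$, giving mass at most $e^{-\sqrt N}$ to $0$, such that every polynomial $Q$ of degree at most $D$ satisfies
\[
  \Pr[Q(x(u))\ne0\text{ for some }u\ne0]\le M\,\kappa(Q),\qquad M=e^6m2^w.
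\]
\end{lemma}

\begin{proof}
For $u\ne0$, let $j$ be the least index such that $\tau=\{t:u_{j,t}=1\}$ is nonempty. Call $(j,\tau)$ the type of $u$. There are fewer than $m2^w$ types. For all $u$ of type $(j,\tau)$, the point $x(u)$ lies in $C(X,R)$, where
\[
  X=\bigcup_{t\in\tau}B_{j,t},\qquad R=\bigcup_{j'>j}\ \bigcup_{t\in[w]}B_{j',t}.
\]
The sets $X$ and $R$ are disjoint. Each element independently lies in $X$ with probability $a=|\tau|K^{-j}$, and in $R$ with some probability $\beta\le2wK^{-j-1}$.

The same random subcube can be generated in two steps. First choose $T\sim\mu_{2a+\beta}$. Then choose a uniform subset of $T$, and free each element of $T$ with probability
\[
  \rho=\frac{\beta}{2a+\beta}\le\frac wK\le D^{-3}.
\]
Apply Lemma~\ref{lem:restriction} to $Q|_T$ and average over $T$. The probability that $Q$ is nonzero somewhere on $C(X,R)$ is at most $e^6\mu_{a+\beta/2}(Q)$.

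Let $\kappa$ be the uniform mixture of the distributions $\mu_{a+\beta/2}$ over all types. A union bound over the types proves the inequality. Since $a\ge K^{-m}\ge N^{-1/2}$, the mass of $0$ is at most $e^{-\sqrt N}$.
\end{proof}

Next we remove the factor $M$. Let $y\sim\kappa^N$ be an $N\times N$ matrix with independent rows of law $\kappa$. Let $r\in[N]$ be uniform, with $y$, $r$ and the blocks independent. Write $y^{r\to x}$ for $y$ with row $r$ replaced by $x$, and define the random map
\[
  \phi(u)=y^{r\to x(u)}.
\]

\begin{lemma}[Hiding the cube]\label{lem:hide}
Every polynomial $Q$ of degree at most $D$ on $\{0,1\}^{N\times N}$ satisfies
\[
  \Pr[Q(\phi(u))\ne0\text{ for some }u\ne0]\le(1+N^{-1/6})\,\kappa^N(Q).
\]
\end{lemma}

\begin{proof}
Condition on $y$ and $r$. When $Q(y)=0$, apply Lemma~\ref{lem:cube} to the polynomial $x\mapsto Q(y^{r\to x})$. This bounds the left side by $\kappa^N(Q)+M\gamma$, where
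\[
  \gamma=\Pr[Q(y)=0,\ Q(y^{r\to x})\ne0]
\]
and $x\sim\kappa$ is independent of $y$ and $r$.

To bound $\gamma$, draw independent matrices $y^0,y^1\sim\kappa^N$. For $v\in\{0,1\}^N$, let $y(v)$ take its $i$th row from $y^{v_i}$. If $v$ is uniform, then the pair $(y(v),y(v\oplus\{r\}))$ has the same law as $(y,y^{r\to x})$.

Fix $y^0$ and $y^1$. The function $g(v)=Q(y(v))$ has degree at most $D$. Apply Lemma~\ref{lem:restriction} to $g$ with $\rho=1/N$. The set of free coordinates equals any given singleton with probability at least $1/(eN)$. Subtracting the probability $\pi(g)$ of the event $g(v)\ne0$, we obtain
\[
  \Pr_{v,r}[g(v)=0,\ g(v\oplus\{r\})\ne0]\le e\bigl(e^{6DN^{-1/3}}-1\bigr)\pi(g)=O(DN^{-1/3})\,\pi(g).
\]
Averaging over $y^0,y^1$ gives $\gamma=O(DN^{-1/3})\,\kappa^N(Q)$. Finally,
\[
  MDN^{-1/3}=O\bigl(N^{1/10+1/20-1/3}\log N\bigr)=o(N^{-1/6}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:composition}]
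By negating variables and, if necessary, the inputs of $f$, we may assume that $G_N(y)=1$ exactly when the matrix $y$ has a zero row. Let $P$ be an $\eps$-error probabilistic polynomial for $f\circ G_N$ of degree at most $D$. Take independent copies $\phi_1,\dots,\phi_n$ of $\phi$, also independent of $P$, and put
\[
  \widehat P(u_1,\dots,u_n)=P(\phi_1(u_1),\dots,\phi_n(u_n)).
\]
Every entry of $\phi_i(u_i)$ is a constant or a variable, so $\deg\widehat P\le D$.

Define two linear functionals on functions $g:\{0,1\}^k\to\mathbb R$ by
\[
  \Lambda_1g=g(0),\qquad\Lambda_0g=\sum_{u\ne0}(-1)^{|u|+1}g(u).
\]
Both send the constant function $1$ to $1$. For $z\in\{0,1\}^n$, let
\[
  \widetilde P(z)=(\Lambda_{z_1}\otimes\dots\otimes\Lambda_{z_n})\widehat P.
\]
We show that $\widetilde P$ is the required probabilistic polynomial for $f$.

\medskip
\noindent\textbf{Degree.}
A monomial of $\widehat P$ has the form $\prod_ig_i(u_i)$ with $\sum_i\deg g_i\le D$. Its contribution to $\widetilde P(z)$ is a multiple of
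\[
  \prod_{i=1}^n\bigl(\Lambda_0g_i+z_i(\Lambda_1-\Lambda_0)g_i\bigr).
\]
By \ref{ALT}, $(\Lambda_1-\Lambda_0)g_i=0$ unless $\deg g_i=k$. Hence $\deg\widetilde P\le D/k$, which is the stated bound by \eqref{eq:k}.

\medskip
\noindent\textbf{Error.}
Fix $z$, and define
\[
  \mathcal A_i=
  \begin{cases}
    \{\phi_i(0)\},&z_i=1,\\
    \{\phi_i(u):u\ne0\},&z_i=0.
  \end{cases}
\]
If $Q=P-f(z)$ vanishes on all of $\mathcal A_1\times\dots\times\mathcal A_n$, then $\widetilde P(z)=f(z)$.

Fix $P$. We replace the sets $\mathcal A_i$ with $z_i=0$, one at a time, by singletons $\{y_i\}$ with independent $y_i\sim\kappa^N$. At the step for $i$, condition on all the other factors. They are finite sets, independent of $\phi_i$. By \ref{GEN}, there is one polynomial of degree at most $D$ in the $i$th matrix that is nonzero exactly when $Q$ is nonzero for some choice from the other factors. Lemma~\ref{lem:hide} for this polynomial shows that the replacement costs a factor of at most $1+N^{-1/6}$.

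Put $y_i=\phi_i(0)$ when $z_i=1$. After all the replacements, and averaging over $P$,
\[
  \Pr[\widetilde P(z)\ne f(z)]\le(1+N^{-1/6})^n\Pr[P(y_1,\dots,y_n)\ne f(z)].
\]
If $z_i=1$, then $y_i$ has a zero row. If $z_i=0$, it has one with probability at most $Ne^{-\sqrt N}$. So $G_N(y_i)=z_i$ for all $i$, except with probability at most $nNe^{-\sqrt N}$. The matrices are independent of $P$, and therefore
\[
  \Pr[\widetilde P(z)\ne f(z)]\le(1+N^{-1/6})^n\bigl(\eps+nNe^{-\sqrt N}\bigr)\le(1+1/n)\eps.
\]
The last inequality holds for large $N$ because $n\le N^{1/20}$ and $\eps\ge2^{-N^{1/20}}$.
\end{proof}

\subsection{Proof of the Main Theorem}

Fix $h$, and let $n=\lfloor(s/2)^{41^{1-h}}\rfloor$. Start with $F_1=\OR_n$ and $n_1=n$. Given a formula $F_i$ on $n_i$ variables, put
\[
  N_i=n_i^{20},\qquad F_{i+1}=F_i\circ G_{N_i},\qquad n_{i+1}=n_iN_i^2=n_i^{41}.
\]
We choose the version of $G_{N_i}$ whose top gate has the same type as the bottom gates of $F_i$, and we merge these two layers. Thus $F_i$ is a monotone read-once formula of depth $i$. The formula $F=F_h$ has size at most $2n_h\le s$. Both $\log n$ and each $\log N_i$ are $\Theta_h(\log s)$.

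Take $c_h$ small enough that the assumption on $\eps$ implies $\log(1/\eps)\le\sqrt n$ for large $s$. Define
\[
  \eps_h=\eps,\qquad\eps_i=(1+1/n_i)\eps_{i+1},\qquad D_i=\pdeg_{\eps_i}(F_i).
\]
For large $s$ we have $\eps\le\eps_i\le6\eps/5\le2/5$. Each $F_i$ is a nonconstant restriction of $F$, so $1\le D_i\le D_h$.

We may assume that $D_h\le\log^{2h-1}s\cdot\log(1/\eps)$, since otherwise the bound already holds. Then, for large $s$, all $D_i$ are at most $n$, and
\[
  \log(D_{i+1}\log N_i)=O_h(\log\log(s/\eps)).
\]
Since $N_i^{1/20}=n_i\ge n$, Theorem~\ref{thm:composition} applies at every step. It gives
\[
  D_{i+1}\ge\Omega_h\!\left(\frac{\log^2s}{\log\log(s/\eps)}\right)D_i\qquad(1\le i<h).
\]
By Corollary~\ref{cor:top}, $D_1=\Omega_h(\log s\cdot\log(1/\eps))$. Multiplying these inequalities proves Theorem~\ref{thm:main}.

\section{A Nearly Matching Upper Bound}\label{sec:upper}

We use the result of \cite{BRS,Tarui} that OR and AND on $n\ge2$ variables have $\delta$-error probabilistic polynomials of degree $O(\log n\cdot\log(1/\delta))$ for $0<\delta\le1/3$. The error reduction is from \cite{HS}.

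\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replace the output gate by such a polynomial with error $1/6$, and every other gate by one with error $1/(6s)$. Fix an input. With probability at least $2/3$, each polynomial is correct on the true values entering its gate, and then their composition is correct. The composition has degree $O(\log s)\cdot O(\log^2s)^{h-1}$.

Now substitute $O(\log(1/\eps))$ independent copies into the multilinear polynomial for majority. With probability at least $1-\eps$, more than half of the copies are correct. Once these arguments are fixed, the majority polynomial is constant on the Boolean values of the remaining arguments. By multilinearity it is constant on all their real values, so the result is correct.
\end{proof}

\section{Partial Detection with Polynomial Tests}\label{sec:detection}

Let $H_2$ be the binary entropy function. We use $H_2(p)=O(\sqrt{\min\{p,1-p\}})$. The next lemma is the analogue, for every polynomial test, of the scale-locality lemma of \cite{Bshouty}.

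\begin{lemma}[Entropy of one polynomial test]\label{lem:entropy}
Every polynomial $Q$ of degree $D$ satisfies
\[
  \sum_{j\ge1}H_2(\nu_j(Q))=O(D).
\]
\end{lemma}

\begin{proof}
We may assume $D\ge1$. If $Q(0)\ne0$, then Lemma~\ref{lem:locality} and $1-p\le\ln(1/p)$ give
\begin{equation}\label{eq:sqrt}
  \sum_{j\ge1}\sqrt{1-\nu_j(Q)}\le C_1D,
\end{equation}
which suffices.

Suppose $Q(0)=0$. The function $\sigma(c)=\Pr[Q|_{T(c)}\ne0]$ increases from $0$ to $1$. Let $b$ be the largest integer with $\sigma(2^{-b})\ge1/2$.

\medskip
\noindent\textbf{Sparse scales: $j>b$.}
For $i>b$, the set $T(2^{-b-1})$ is a union of $2^{i-b-1}$ independent copies of $T(2^{-i})$. Hence $(1-\sigma(2^{-i}))^{2^{i-b-1}}>1/2$, and $\sigma(2^{-i})\le2^{b+1-i}$. The last bound is trivial for $i=b$. Thus
\[
  \nu_j(Q)\le\sigma(2^{1-j})\le2^{b+2-j},
\]
and these scales contribute $O(1)$.

\medskip
\noindent\textbf{Dense scales: $1\le j\le b$.}
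Let $\zeta_j(R)$ be the probability, over $x\sim\nu_j$, that $Q(x)=0$ but $Q$ is nonzero somewhere on $C(x,R)$. Equivalently,
\[
  \zeta_j(R)=\E_{T_j}\bigl[\Gamma(T_j,R)-\pi(Q|_{T_j})\bigr].
\]
Take $R=T(2^{-b})$. Since $\Gamma\le1$ and $e^{-t}\ge1-t$, inequality \eqref{eq:step} implies
\[
  \E\,\Gamma(T(c),R)\le\E\,\pi(Q|_{T(c+2^{-b})})+8D\,2^{(j-b)/3}.
\]
A shift by $2^{-b}$ changes the average of a $[0,1]$-valued function over $[2^{-j},2^{1-j}]$ by at most $2^{j-b}$. Hence $\E\,\zeta_j(R)\le9D\,2^{(j-b)/3}$, and by concavity $\E\sum_{j\le b}\sqrt{\zeta_j(R)}=O(\sqrt D)$.

The event $Q|_R\ne0$ has probability at least $1/2$. We can therefore fix $R$ with $Q|_R\ne0$ and $\sum_{j\le b}\sqrt{\zeta_j(R)}=O(\sqrt D)$. If $Q$ vanishes on $C(x,R)$, then $Q_R(x)=0$. So
\[
  1-\nu_j(Q)\le1-\nu_j(Q_R)+\zeta_j(R).
\]
Take square roots, sum over $j\le b$, and apply \eqref{eq:sqrt} to $Q_R$. These scales contribute $O(D)$.
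\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detection}]
The upper bound is that of \cite{Bshouty}: $O(\ell\log^2(n/\ell))$ ordinary group tests suffice, and each has degree at most one.

For the lower bound we follow the summation in \cite{Bshouty}. We may assume that the output $L$ always has size $\ell$. Let $J=\lfloor\log(n/\ell)\rfloor-5\ge4$, and draw $I\sim\nu_j$ for some $1\le j\le J$. Every $\mu_p$ in this mixture has $pn\ge8\ell$, so Chebyshev's inequality gives $\Pr[|I|<\ell]\le1/6$. Hence $\Pr[L\subseteq I]\ge1/2$.

If $L$ and $I$ were independent, this probability would be at most $2^{-j\ell}$. By the data-processing inequality for relative entropy, the mutual information between $I$ and $L$ is at least $j\ell/2-1$. On the other hand, the seed is independent of $I$, so this information is at most the entropy of the answers given the seed. Writing $Q_1,Q_2,\dots$ for the tests,
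\[
  \frac{j\ell}2-1\le\E_{\mathrm{seed}}\sum_iH_2(\nu_j(Q_i)).
\]
Sum over $j\le J$. The left side sums to at least $\ell J(J-3)/4=\Omega(\ell\log^2(n/\ell))$. By Lemma~\ref{lem:entropy}, the right side sums to at most a constant times the total degree.
\end{proof}

\section{Conclusion}

For fixed depth $h$ and constant error, the largest real probabilistic degree of a circuit of size $s$ is $(\log s)^{2h-1-o(1)}$. Of these logarithms, $h-1$ are needed over every field. The other $h$, one for each layer, come from not knowing how many inputs of a gate are active. The same obstacle governs non-adaptive partial detection, where, for $\ell\le n/512$, polynomial tests charged by degree gain at most a constant factor over ordinary group tests.

\paragraph{Open problem.} For $h\ge2$, our bounds differ by a factor of $(\log\log(s/\eps))^{h-1}$. It comes from the ratio $K$ between consecutive scales of the planted cube. Determine whether this factor can be removed, and find the right dependence on the depth when $h$ grows with $s$.

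\end{document}
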